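\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{\sc Theorem}
\newtheorem{coll}{\sc Corollary}
\newtheorem{rema}{\sc Remark}
\newcommand{\tr}{^{\rm T}}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Var}{{\rm Var}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\large\bf ZEROS OF THE RESIDUAL CHARACTERISTIC FUNCTION AND MINIMAX RATES IN A HIGH-DIMENSIONAL PARTIAL-LINEAR SINGLE-INDEX MODEL}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
We study the linear coefficient of a partial-linear single-index model whose scalar linear covariate follows a single-index model of its own, with residual $\eta$. The two errors are subexponential and independent of each other and of the $p$ index covariates, whose distribution is arbitrary. The links are square integrable and may have a slowly growing number of monotone pieces. Let $m\le\infty$ be the least multiplicity of a real zero of the characteristic function of $\eta$. For $p=o(n/\log^4n)$, a two-stage estimator that uses $m$ and the rough position of the zero attains, up to logarithms, the rate
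$$n^{-1/2}+n^{-1}\min\{p,\,n^{m/(m+1)}\}^{1-1/(2m)}.$$
This rate is minimax up to logarithms when the law of $\eta$ is a convolution of uniform laws, finite lattice laws and infinitely divisible laws from a class containing the normal, Laplace, logistic, gamma and Poisson. For such laws, root-$n$ estimation is possible almost up to $p=n$ if $m\le2$, and breaks down near $p=n^{m/(2m-1)}$ otherwise. We also obtain the corresponding rate for a general partial linear model with pilot estimates of given mean squared error. For every subexponential $\eta$ with a bounded density, mean square consistency of the pilots suffices for root-$n$ estimation if and only if $m\le2$.

\medskip
{\it AMS subject classifications.} Primary 62G05; secondary 62G20, 62C20.

{\it Key words and phrases.} Characteristic function, dimension reduction, infinite divisibility, minimax rate, two-stage estimation.
\end{quote}

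\section{Introduction}

The partial-linear single-index model
\begin{equation}\label{Y}
Y=Z\theta_0+g(X\tr\beta_0)+e
\end{equation}
describes the effect of $Z$ by one coefficient while adjusting flexibly for $X\in R^p$. It goes back to Carroll, Fan, Gijbels and Wand (1997). For fixed $p$, root-$n$ estimators were developed further by Yu and Ruppert (2002), Xia and H\"ardle (2006) and Liang, Liu, Li and Tsai (2010). Wang, Xue, Zhu and Chong (2010; corrected in Li et al., 2011) added an index model for the linear covariate,
\begin{equation}\label{Z}
Z=\phi(X\tr\beta_Z)+\eta,\qquad \eta\ \mbox{independent of }X,
\end{equation}
and used the residual $\eta$ to separate $\theta_0$ from $\beta_0$. Index structure is imposed in order to cope with many covariates. We ask how many it can cope with: how large may $p$ be before $\theta_0$ ceases to be estimable at the rate $n^{-1/2}$, and what is the best rate after that? Throughout, $Z$ is scalar and each equation has one index.

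The regressions of $Z$ and $Y$ on $X$ can be learned with squared error of order about $p/n$. Regressing one residual on the other (Robinson, 1988; Chernozhukov et al., 2018) leaves a bias of the same order. This gives the sufficient condition $p\ll\sqrt n$, an instance of the rule that nuisance functions should be estimated faster than $n^{-1/4}$. Its analogue in sparse linear regression is necessary (Cai and Guo, 2017). Balakrishnan, Kennedy and Wasserman (2023) introduced a minimax framework for such rules, in which only the accuracy of pilot estimates is known. Gu, Yin, Cai and Fan (2026), Gu (2026) and Hu and Simchi-Levi (2026) refine it for partial linear models by separating approximation error from stochastic error.

The independence in (\ref{Z}) can reduce the bias. Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) showed that non-normal $\eta$ admits estimating equations that are orthogonal to higher order. The latter paper also proved that for normal $\eta$ the usual bound cannot be improved beyond logarithms. These results suggest that normality is the only obstacle. The higher-order bounds, however, require pilot errors that are small in $L^s$ for some $s>2$. Under an arbitrary design a fitted index model can be badly wrong on a small set, and such control is not available.

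We show that a different property of $\eta$ then decides the matter. Let $\Phi(t)=Ee^{it\eta}$, and let $m$ be the least multiplicity of a real zero of $\Phi$, with $m=\infty$ if there is none. Put
\begin{equation}\label{rate}
r_m(p)=n^{-1}\big(p\wedge n^{m/(m+1)}\big)^{1-1/(2m)},\qquad r_\infty(p)=p/n .
\end{equation}
We assume that $X,\eta,e$ are independent and that $\eta,e$ are subexponential. The results are as follows.

\begin{enumerate}
\item For arbitrary designs, square integrable piecewise monotone links and $p=o(n/\log^4n)$, a two-stage estimator has error $O_P\{n^{-1/2}+r_m(p\log^4n)\}$. It is root-$n$ consistent throughout this range if $m\le2$. If $\eta$ has a known uniform law, one more step attains the oracle variance $\Var(e)/\Var(\eta)$.

\item The rate is minimax up to logarithms for the laws in condition C4 below. For these laws and $m\ge3$, the critical dimension is $n^{m/(2m-1)}$. In particular Laplace, logistic, gamma and Poisson residuals are, up to logarithms, as difficult as normal ones. The lower bound uses links with a polylogarithmic number of monotone pieces and no uniform bound on their size.

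\item In a general partial linear model with pilots of $L^2$ error $\delta$, the requirement $\delta\lesssim n^{-1/4}$ is replaced, for $m\ge3$, by $\delta\lesssim n^{-(m-2)/(4m-2)}$. Under C4 this exponent is sharp. For every subexponential $\eta$ with a bounded density, $\delta\to0$ alone suffices if and only if $m\le2$.
\end{enumerate}

Several ingredients are borrowed. That a real zero of $\Phi$ yields a bounded function with mean zero under every shift of $\eta$ is classical; see Mattner (1993). We recall seeing complex zeros proposed for a similar purpose in partial linear models with bounded nuisance functions, though we have no reference, and we claim no credit for the idea of using a zero. Zeros and their multiplicities interact with tail conditions in density deconvolution (Meister, 2008; Belomestny and Goldenshluger, 2021), where they make estimation harder. Cai and Jin (2010) use Fourier methods to remove sparse shifts. Our lower bound draws on the signed L\'evy measures of quasi-infinitely divisible laws (Lindner, Pan and Sato, 2018), on random nuisance functions in the manner of Ritov and Bickel (1990), and on the limited independence of linear hashing. To our knowledge, the rates, their lower bounds and the criterion $m\le2$ are new.

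Section 2 describes the estimator and states the theorems. Section 3 gives examples. Section 4 proves the theorems from six lemmas, which are proved in the Appendix.

\section{Methodology and Main Results}

\subsection{Estimating Procedures}

We observe $n$ independent copies of $(X,Y,Z)$ and split them into three parts of size $n_1=n/3$, taken to be an integer. Write $f(x)=E(Z|X=x)$ and $h(x)=E(Y|X=x)$, so that
\begin{equation}\label{red}
Z=f(X)+\eta,\qquad Y=h(X)+\theta_0\eta+e .
\end{equation}
Stage One estimates $f$ and $h$. With $K$ and $k$ as in conditions C1--C3 below, let
\begin{equation}\label{eps}
\epsilon=\frac{(p+kn^{1/3})\log^4n}{n},\qquad A=8K(K+1)\log n,\qquad B=A/\sqrt\epsilon .
\end{equation}
Let ${\cal G}$ consist of the numbers $\pm\{(1+n^{-1/3})^j-1\}$, $j\ge0$, that lie in $[-B,B]$, and let $J=k|{\cal G}|$. Let ${\cal S}$ be the class of functions $w(x)=w_1(x\tr\beta_1)+w_2(x\tr\beta_2)$, where $\beta_1,\beta_2\in R^p$ and each $w_l:R\to{\cal G}$ is constant on the members of a partition of $R$ into at most $J$ intervals.

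\medskip\noindent{\bf Algorithm for Stage One:}
\begin{enumerate}
\item For each vector of values that ${\cal S}$ produces at the design points of the first part, keep one function producing it. This gives a finite set ${\cal S}_0$.
\item On the second part, let $\hat f$ minimize $\sum_i[\{Z_i-w(X_i)\}^2\wedge A^2]$ over $w\in{\cal S}_0$. Define $\hat h$ in the same way from the $Y_i$.
\item On the third part, form $W_i=Z_i-\hat f(X_i)$ and $S_i=Y_i-\hat h(X_i)$. Averages over this part are denoted by $\Pn$.
\end{enumerate}

Put $U=(f-\hat f)(X)$ and $V=(h-\hat h)(X)$. Then $W=\eta+U$ and $S=\theta_0\eta+e+V$. Given Stage One,
\begin{equation}\label{fact}
Ee^{isW+i\zeta S}=\Phi(s+\theta_0\zeta)\,Ee^{isU+i\zeta(e+V)} .
\end{equation}
If $\Phi(t_0)=0$, the left side vanishes on the line $s+\theta_0\zeta=t_0$, whatever the errors $U,V$ are. Stage Two estimates the slope of this line. A multiple zero is made simple by differentiating $m-1$ times in $s$. This introduces the factor $W^{m-1}$, which must be truncated because $U$ may have heavy tails. Balancing the bias and variance of the truncation produces (\ref{rate}).

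Suppose $m<\infty$, and let $t_0$ be a zero of multiplicity $m$. Fix $t_*$ and $a>0$ such that $|t_0-t_*|\le a$ and $\Phi$ has no other zero in $[t_*-3a,t_*+3a]$. Put $\xi=(a\wedge\frac12)/K$. Let $\chi:R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define
\begin{equation}\label{T}
T=(n\epsilon)^{1/(2m)}\wedge(nM)^{1/(2m+2)},\qquad Q(w)=w^{m-1}\chi(w/T).
\end{equation}
Here $M$ is the order of $EU^2$. For the index model we take $M=1$.

\medskip\noindent{\bf Algorithm for Stage Two:}
\begin{enumerate}\setcounter{enumi}{3}
\item For $\zeta\in\{0,\xi\}$, let $\tilde s_\zeta$ minimize $|\Pn e^{isW+i\zeta S}|$ over $|s-t_*|\le2a$.
\item Let $\hat s_\zeta$ minimize $|\Pn Q(W)e^{isW+i\zeta S}|$ over $|s-\tilde s_\zeta|\le1/T$.
\item Put $\hat\theta=(\hat s_0-\hat s_\xi)/\xi$.
\end{enumerate}
If $m=\infty$ we use instead a clipped form of Robinson's estimator,
$$\hat\theta=\Pn([W]_A[S]_A)\big/\Pn([W]_A^2),\qquad [x]_A=(x\wedge A)\vee(-A).$$

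\begin{rema}\rm
Apart from the tail constant $K$, the law of $\eta$ enters only through $m$, $t_*$ and $a$. The exact position of the zero is estimated. The indices need not be identifiable. Stage Two consists of four one-dimensional searches. Stage One is an exhaustive search, and we make no claim that it is computationally efficient. It can be replaced by any method that satisfies (\ref{pilot}).
\end{rema}

\subsection{Main results}

Fix $K\ge2$ and the law $F$ of $\eta$. The dimension $p$ and all other features of the model may change with $n$. We use the following conditions.

\begin{description}
\item[C1.] $X$, $\eta$ and $e$ are independent, $E\eta=Ee=0$, $\Var(\eta)>0$, $Ee^{|\eta|/K}\le2$ and $E\exp(|e|/K)\le2$.
\item[C2.] $|\theta_0|\le K$, $\|\beta_0\|=\|\beta_Z\|=1$, $E\phi^2(X\tr\beta_Z)\le K$ and $Eg^2(X\tr\beta_0)\le K$.
\item[C3.] Each of $\phi$ and $g$ either has total variation at most $K$, or is monotone on each member of a partition of $R$ into at most $k$ intervals. Here $k=k_n$ satisfies $\log^5n\le k\le n^{1/7}$ for large $n$.
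\item[C4.] Up to an additive constant, $\eta$ is a finite sum of independent variables, each of which is
(a) uniform on an interval, or
(b) supported on finitely many points of an arithmetic progression, or
(c) infinitely divisible, with a L\'evy measure satisfying $\Pi(|u|>x)=O(1/x)$ as $x\downarrow0$.
\end{description}

\begin{rema}\rm
The independence in C1 is that assumed by Wang et al. (2010). Under C1, $\Phi$ is analytic near the real axis, so its real zeros are isolated and have finite multiplicity. There is no condition on the law of $X$. Bounds on derivatives of the links would then be vacuous, because $X$ can be rescaled, and C3 takes their place. Condition C4 is used only for lower bounds. A normal component is allowed in C4(c).
\end{rema}

Let ${\cal P}_n$ be the set of models (\ref{Y})--(\ref{Z}) with $\eta\sim F$ that satisfy C1--C3. For a set of models ${\cal P}$, define the minimax error
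$${\cal R}_n({\cal P})=\inf\Big\{r:\ \sup_{P\in{\cal P}}P(|\tilde\theta-\theta_0|>r)\le\tfrac14\ \mbox{ for some estimator }\tilde\theta\Big\}.$$
The estimator $\tilde\theta$ may depend on $F$. We write $\lesssim$ for inequality, for large $n$, up to a constant depending only on $F$, $K$ and the fixed tuning choices.

\begin{theo}\label{th1}
Suppose that C1--C3 hold and $p\log^4n=o(n)$. Then, uniformly over ${\cal P}_n$,
$$\hat\theta-\theta_0=O_P\{n^{-1/2}+r_m(p\log^4n)\}.$$
In particular $\hat\theta$ is root-$n$ consistent if $m\le2$.
\end{theo}

\begin{theo}\label{th2}
Suppose that $F$ satisfies C1 and C4, and that $p\le n$. Then
$${\cal R}_n({\cal P}_n)\gtrsim n^{-1/2}+r_m(p)/\log^6n .$$
This holds even if the law of $X$ is known, $\beta_0=\beta_Z$ and $e$ is standard normal.
\end{theo}

\begin{coll}\label{co1}
Suppose that $F$ satisfies C1 and C4, and let $p=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$. If $m\le2$, then ${\cal R}_n({\cal P}_n)$ is of order $n^{-1/2}$. If $3\le m\le\infty$, the same is true for $\kappa<m/(2m-1)$, while $\sqrt n\,{\cal R}_n({\cal P}_n)\to\infty$ for $\kappa>m/(2m-1)$. For $m=\infty$ the threshold is $1/2$.
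\end{coll}

\begin{rema}\rm
The links in the proof of Theorem \ref{th2} have small second moments, but may take large values on rare sets. These values are polylogarithmic in $n$ when $m=\infty$ and polynomial when $m<\infty$. The theorem concerns the worst design. It makes no claim for uniformly bounded links, for monotone links, or for a particular design such as the normal.
\end{rema}

When $m=1$ and $F$ is known, one further step gives a limit distribution. Let $\psi$ be a bounded Borel function, continuous at $F$-almost every point, with
\begin{equation}\label{psi}
E\psi(\eta+u)=0\ \mbox{ for all }u,\qquad E\eta\psi(\eta)=1 .
\end{equation}
A suitable combination of $\cos t_0z$ and $\sin t_0z$ qualifies, because $\Phi'(t_0)\ne0$. Compute $\hat\theta+\Pn\psi(W)[S-\hat\theta W]_A$, and let $\check\theta$ be its average over the three cyclic rotations of the sample parts.

\begin{theo}\label{th3}
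Suppose that the conditions of Theorem \ref{th1} hold, that $m=1$, and that $e$ has a fixed law with variance $\sigma^2$. Along every sequence of models in ${\cal P}_n$,
$$\sqrt n(\check\theta-\theta_0)\stackrel{D}{\longrightarrow}N\big(0,\sigma^2E\psi^2(\eta)\big).$$
If $\eta$ is uniform on an interval or on two points, $\psi$ can be chosen so that the variance is $\sigma^2/\Var(\eta)$.
\end{theo}

For normal $e$, the last variance is the Cram\'er--Rao bound in (\ref{red}) with $f$ and $h$ known.

We now drop the index structure. Let $\hat f$ and $\hat h$ be given functions. Let ${\cal Q}(\delta)$ be the set of models (\ref{red}) with $\eta\sim F$ and $X$ uniform on $[0,1]$ that satisfy C1, $|\theta_0|\le K$ and
$$E(f-\hat f)^2(X)\le\delta^2,\qquad E(h-\hat h)^2(X)\le\delta^2 .$$
These are partial linear models with nonparametric part $h-\theta_0f$. No bound in supremum norm is imposed. The upper bounds below hold for any law of $X$.

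\begin{theo}\label{th4}
Suppose that $F$ satisfies C1, and let $n^{-1/3}\le\delta=\delta_n\to0$. Put $\rho_n=\delta^2(n\delta^2)^{-3/(2m+2)}$, with $\rho_n=\delta^2$ if $m=\infty$. Then ${\cal R}_n\{{\cal Q}(\delta)\}\lesssim n^{-1/2}+\rho_n$. If C4 also holds, then ${\cal R}_n\{{\cal Q}(\delta)\}\gtrsim n^{-1/2}+\rho_n/\log^6n$.
\end{theo}

Note that $\rho_n\le n^{-1/2}$ exactly when $\delta\le n^{-(m-2)/(4m-2)}$. The last theorem does not need C4.

\begin{theo}\label{th5}
Suppose that $F$ satisfies C1 and has a bounded density. Then ${\cal R}_n\{{\cal Q}(\delta_n)\}=O(n^{-1/2})$ for every sequence $\delta_n\to0$ if and only if $\Phi$ has a real zero of multiplicity one or two.
\end{theo}

\section{Examples}

All the laws in Table 1, once centered, satisfy C4 and also C1 for a suitable $K$. The third column is the threshold in Corollary \ref{co1}. The fourth is the pilot accuracy that root-$n$ estimation requires according to Theorem \ref{th4}, up to logarithms.

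\begin{center}\small
TABLE 1\\ {\it Thresholds for root-$n$ estimation}\\[4pt]
\begin{tabular}{lccc}
\hline
Law of $\eta$ & $m$ & Dimension & Accuracy\\
\hline
Uniform; fair coin; $\frac12N(-1,1)+\frac12N(1,1)$ & 1 & any $n^\kappa$, $\kappa<1$ & $o(1)$\\
Sum of two i.i.d. uniforms or fair coins & 2 & any $n^\kappa$, $\kappa<1$ & $o(1)$\\
Sum of three & 3 & $n^{3/5}$ & $n^{-1/10}$\\
Sum of four & 4 & $n^{4/7}$ & $n^{-1/7}$\\
Normal, Laplace, logistic, gamma, Poisson & $\infty$ & $n^{1/2}$ & $n^{-1/4}$\\
Biased coin & $\infty$ & $n^{1/2}$ & $n^{-1/4}$\\
\hline
\end{tabular}
\end{center}

The two coins illustrate the lower bound informally. Write $zF$ for the signed measure $zF(dz)$. Changing $\theta_0$ by $\vartheta$ can be offset by rare shifts of $(Z,Y)$ if the equation $zF=F*\mu$ has a solution $\mu$. The fraction of observations to be shifted is about $\vartheta$ times the total variation of $\mu$, and an index in $R^p$ can conceal about $p$ shifted observations. For a coin on $\{0,1\}$ with odds $b\le1$, a solution is $\mu=-\sum_{j\ge1}(-b)^j\delta_j$, where $\delta_j$ is the unit mass at $j$. If $b<1$, its total variation is finite, so $\vartheta$ can be about $p/n$. If $b=1$, the series must be cut off, and the cut can be detected. The higher the multiplicity of the zero, the harder a smooth cut is to detect. Since $F$ is fixed in our theorems, their constants are not uniform as $b\to1$.

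\section{Proofs of Theorems}

We write $\|\cdot\|$ for the total variation norm of a measure and put $D=\lceil\log n\rceil$. In an identity between measures, $O(x)$ denotes a signed measure of norm $O(x)$. For $m<\infty$, definition (\ref{T}) gives
\begin{equation}\label{pi}
\pi_n:=T^{2m}/n=\epsilon\wedge(M/T^2).
\end{equation}

The lower bounds use the usual testing argument. Suppose that two priors have $\theta_0=0$ and $\theta_0=\vartheta$, that both give mass $1-o(1)$ to ${\cal P}$, and that the two mixture laws of the sample differ by at most $1/2$ in norm. The two error probabilities of any test then sum to at least $3/4$, so ${\cal R}_n({\cal P})\ge\vartheta/2$ for large $n$.

\medskip
{\bf Proof of Theorem \ref{th1}.} By Lemma A.1, (\ref{pilot}) holds with $M=1$ with probability tending to one. Apply Lemma A.2 conditionally on the first two parts. Its bound is $n^{-1/2}+r_m(n\epsilon)$. The function $r_m$ is subadditive, and
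$$r_m(kn^{1/3}\log^4n)\le kn^{-2/3}\log^4n=o(n^{-1/2}).$$
This gives the stated rate. Finally, $r_m\le n^{-3/(2m+2)}\le n^{-1/2}$ when $m\le2$. \done

{\bf Proof of Theorem \ref{th2}.} Let $e$ be standard normal. Step (I) constructs two laws for the shifts $(U,V)$, and step (II) realizes them in the index model.

(I) {\bf The shifts.} For later use, let $n^{-2/3}\le\epsilon\le M\le1$ be arbitrary. Put
$$\vartheta=\frac{T^{2m-1}}{n\log^6n}\quad(m<\infty),\qquad \vartheta=\frac{\epsilon}{\log^6n}\quad(m=\infty).$$
Take $\mu=\mu'+\mu''$, $\bar\mu$ and $R$ from Lemma A.4, and set $\lambda=\vartheta\bar\mu$. We check the assumptions of Lemma A.5, in which $\lambda^*=\lambda+\vartheta D^2|\mu|$.

If $m<\infty$, then $T$ is at least a positive power of $n$. Both $\mu$ and $\lambda$ are supported in $[-3T,3T]$, and $\vartheta DT\to0$. By (\ref{pi}),
$$\|\lambda^*\|\lesssim\vartheta D^2T\lesssim\epsilon/\log^4n,\qquad \int u^2d\lambda^*\lesssim\vartheta D^2T^3\lesssim M/\log^4n .$$
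Moreover $R=r\cdot(F*\lambda)$ with $|r|\lesssim T^{-m}/\vartheta$. Hence $I=\int r^2d(F*\lambda)$ satisfies
$$n\vartheta^2I\lesssim n\vartheta T^{1-2m}=\log^{-6}n .$$
If $m=\infty$, then $\lambda=0$ and $I=0$, the support of $\mu$ has radius $O(\log n)$, and $\int(1+u^2)d\lambda^*\lesssim\epsilon/\log^2n$.

In both cases Lemma A.5 gives laws $\nu_0,\nu_\vartheta$ with
\begin{equation}\label{shift}
P\{(U,V)\ne0\}+EV^2\lesssim\frac{\epsilon}{\log^2n},\quad EU^2\lesssim\frac M{\log^2n},\quad \|P_0^{\otimes n}-P_\vartheta^{\otimes n}\|\to0 .
\end{equation}

(II) {\bf The index model.} Taking $\phi=g=0$ and $\theta_0\in\{0,c/\sqrt n\}$ with $c$ small gives the bound $n^{-1/2}$. This suffices if $p<\sqrt n$. Otherwise use step (I) with $\epsilon=p/n$ and $M=1$, so that $\vartheta=r_m(p)/\log^6n$. Apply Lemma A.6 with $\tau=0$ and with $\tau=\vartheta$. By (\ref{shift}), the two mixture laws differ by $o(1)$, and the testing argument applies. \done

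{\bf Proof of Corollary \ref{co1}.} The exponent of $r_m(n^\kappa)$ exceeds $-1/2$ exactly when $\kappa\wedge\frac m{m+1}>\frac m{2m-1}$. Also $\frac m{m+1}>\frac m{2m-1}$ exactly when $m>2$. Apply Theorems \ref{th1} and \ref{th2}. \done

{\bf Proof of Theorem \ref{th3}.} Condition on Stage One, on the event (\ref{pilot}). Let $H_n(\theta)=\Pn\psi(W)[S-\theta W]_A$. The variable $S-\theta_0W=e+V-\theta_0U$ does not involve $\eta$. Thus the summands of $H_n(\theta_0)$ have mean zero by (\ref{psi}). We have
$$|[e+x]_A-e|\le(|x|\wedge2A)+|e|1(|e|>A),$$
and $\psi(\eta+U)-\psi(\eta)\to0$ in probability. By (\ref{pilot}), the summands differ from $\psi(\eta)e$ by $o(1)$ in $L^2$. Hence $H_n(\theta_0)=\Pn\psi(\eta)e+o_P(n^{-1/2})$.

The function $H_n$ is piecewise linear. For almost every $|\theta|\le K+1$,
$$|H_n'(\theta)+1|\le|\Pn\psi(W)W-1|+\sup|\psi|\,\Pn|W|1\{|S|+(K+1)|W|\ge A\}.$$
The right side is $o_P(1)$, because $W$ is bounded in $L^2$, $W-\eta\to0$ in probability and $S$ is tight. By Theorem \ref{th1},
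$$\hat\theta+H_n(\hat\theta)-\theta_0=\Pn\psi(\eta)e+o_P(n^{-1/2}).$$
Average over the rotations and apply the central limit theorem.

If $\eta$ is uniform on $[-b,b]$, extend $3z/b^2$ from $[-b,b)$ with period $2b$. If $\eta=\pm b$, take $\psi(z)=b^{-1}\sin\{\pi z/(2b)\}$. In both cases (\ref{psi}) holds and $\psi(\eta)=\eta/\Var(\eta)$ almost surely. \done

{\bf Proof of Theorem \ref{th4}.} Take $\epsilon=M=\delta^2$. Then $T^{2m-1}/n=\rho_n$ for finite $m$, and Lemma A.2 gives the upper bound.

For the lower bound, let $\nu_\tau$ be a law with $EU^2,EV^2\le\delta^2/2$. Divide $[0,1]$ into $q$ equal intervals. Let $(f-\hat f,h-\hat h)$ be constant on each, with independent values drawn from $\nu_\tau$, and let $\theta_0=\tau$. For fixed $n$, the prior mass of ${\cal Q}(\delta)$ tends to one as $q\to\infty$. Outside an event of probability at most $n^2/q$, the design points lie in distinct intervals. Given such points, the pairs $(Z_i-\hat f(X_i),Y_i-\hat h(X_i))$ are independent with law $P_\tau$. The testing argument and (\ref{shift}) give the bound $\rho_n/\log^6n$. The bound $n^{-1/2}$ follows from $f=\hat f$, $h=\hat h$. \done

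{\bf Proof of Theorem \ref{th5}.} If $m\le2$, apply Theorem \ref{th4} with $\delta_n\vee n^{-1/3}$. Now let $3\le m\le\infty$. We show that $\sqrt n\,{\cal R}_n\{{\cal Q}(\delta)\}\to\infty$ for each fixed $\delta\in(0,1]$. A diagonal argument then gives a sequence $\delta_n\to0$ with the same property.

The density $f_\eta$ is bounded and has all moments, so $\Phi'$ belongs to the Sobolev space $H^2(R)$. As $\Omega\to\infty$, $\Phi'\chi(\cdot/\Omega)\to\Phi'$ in $H^2$. Fix $\Omega$. At each of the finitely many zeros $t_l$ of $\Phi$ in $[-2\Omega,2\Omega]$, multiply by $1-\chi\{N(t-t_l)\}$. Since $\Phi'$ vanishes at $t_l$ to order at least two, the squared $H^2$ norm of the change is $O(1/N)$.

Thus $\Phi'$ is an $H^2$ limit of smooth compactly supported functions that vanish near the zeros of $\Phi$. Each such function is $\Phi$ times a smooth compactly supported function. Use Plancherel's theorem and take real parts. For every $\omega>0$ we obtain a real Schwartz function $\mu$ such that $R=zf_\eta-F*\mu$ satisfies
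$$\int R^2(z)(1+|z|)^4dz\le\omega .$$

Fix $b>0$ and let $\vartheta=b/\sqrt n$. Take $\lambda(du)=c\delta^2(1+|u|)^{-4}1(|u|\le n^{1/3})du$. Restrict $\mu$ to $|u|\le n^{1/3}$ and $R$ to $|z|\le n^{1/4}$; the discarded parts are $O(n^{-3})$. On $|z|\le n^{1/4}$, the density of $F*\lambda$ is $\gtrsim c\delta^2(1+|z|)^{-4}$. Lemma A.5 therefore applies with $I\lesssim\omega/(c\delta^2)$.

Since $\vartheta D^2\int(1+u^2)|\mu|\to0$, the resulting laws satisfy $EU^2,EV^2\le\delta^2/2$ for large $n$, provided $c$ is a small absolute constant. Also
$$\limsup_n\|P_0^{\otimes n}-P_\vartheta^{\otimes n}\|\lesssim b\sqrt\omega/\delta ,$$
which is below $1/4$ for small $\omega$. The priors in the proof of Theorem \ref{th4} give $\liminf\sqrt n\,{\cal R}_n\{{\cal Q}(\delta)\}\ge b/2$, and $b$ was arbitrary. \done

\begin{center}{\bf APPENDIX}\end{center}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

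Lemmas A.1 and A.2 treat the two stages of the estimator. Lemma A.3 is an interpolation formula. Lemma A.4 solves $zF=F*\mu$ approximately, Lemma A.5 converts a solution into two nearly indistinguishable laws, and Lemma A.6 embeds these laws in the index model. The two stages are connected by the bounds
\begin{equation}\label{pilot}
E(U^2\wedge A^2)+E(V^2\wedge A^2)\lesssim\epsilon,\qquad EU^2\lesssim M ,
\end{equation}
where the expectations are conditional on $\hat f$ and $\hat h$.

\medskip
{\bf Lemma A.1}\ \ {\it Under the conditions of Theorem \ref{th1}, with $\epsilon$ as in (\ref{eps}) and $M=1$, (\ref{pilot}) holds with probability tending to one, uniformly over ${\cal P}_n$.}

{\bf Proof.} Let $(w_0,e')$ be either $(f,\eta)$ or $(h,\theta_0\eta+e)$. In both cases $e'$ is centered and independent of $X$, and $E\exp[|e'|/\{K(K+1)\}]\le2$. Hence $P(|e'|>A/2)\le2n^{-4}$. Put $d(w)=E\{(w-w_0)^2(X)\wedge A^2\}$.

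Rounding toward zero to the grid ${\cal G}$ is a monotone map, and it moves $y\in[-B,B]$ by at most $n^{-1/3}(1+|y|)$. It turns a link with $k$ monotone pieces into a step function with at most $J$ steps. A link of bounded variation is first replaced by a step function with $O(n^{1/3})$ steps and uniform error $n^{-1/3}$. Apply this to $\phi$, $\theta_0\phi$ and $g$. By C2 and Markov's inequality, some $w^*\in{\cal S}$ has $d(w^*)\lesssim n^{-2/3}+A^2/B^2\lesssim\epsilon$.

Any $N$ linear forms on $R^p$ have at most $(2N+1)^p$ sign patterns in $\{-,0,+\}^N$. So the indices of $n$ points can be weakly ordered in at most $(n^2+1)^p$ ways. Given the ordering, a step function has at most $\{(n+1)|{\cal G}|\}^J$ vectors of values. As $|{\cal G}|\lesssim n^{1/3}\log n$, the logarithm of the number of vectors produced by ${\cal S}$ on $n$ points is
$$O\{(p+J)\log n\}=O(n\epsilon/A^2).$$

We use the following bound of Blumer et al. (1989). If a class of sets has at most $\Gamma$ traces on any $2n_1$ points and $n_1x\ge8$, then the probability that some member of probability above $x$ contains none of $n_1$ sample points is at most $2\Gamma2^{-n_1x/2}$. Apply it to the sets $\{w\ne w^*\}$, $w\in{\cal S}$. With probability tending to one, the representative $w^\circ\in{\cal S}_0$ of $w^*$ has $P(w^\circ\ne w^*)\lesssim\epsilon/A^2$. Hence $d(w^\circ)\lesssim\epsilon$.

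Let $\ell(x)=x^2\wedge A^2$. If $|u|\le A/2$, then $E\ell(e'+u)-E\ell(e')=u^2+O(1/n)$. If $|u|>A/2$, the same difference lies in $[A^2/32,A^2]$ for large $n$. The excess loss $\ell\{e'+(w_0-w)(X)\}-\ell(e')$ therefore has mean between $d(w)/32-O(1/n)$ and $4d(w)+O(1/n)$. It is bounded by $A^2$ and has second moment at most $4A^2d(w)$. By Bernstein's inequality and a union bound, with probability tending to one its average over the second part is within $O[\{d(w)\epsilon\}^{1/2}+\epsilon]$ of its mean for every $w\in{\cal S}_0$. Comparing the minimizer with $w^\circ$ proves the first bound in (\ref{pilot}).

Finally, $|\hat f|\le2B$, so
$$EU^2\le E(U^2\wedge A^2)+2Ef^2(X)+8B^2P(|U|>A)\lesssim1 .\eqno\Box$$

\medskip
{\bf Lemma A.2}\ \ {\it Suppose that C1 and (\ref{pilot}) hold, $|\theta_0|\le K$, $n^{-2/3}\le\epsilon\le M\le1$ and $\epsilon\to0$. Then, uniformly, Stage Two has error $O_P(n^{-1/2}+T^{2m-1}/n)$ if $m<\infty$, and $O_P(n^{-1/2}+\epsilon)$ if $m=\infty$.}

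{\bf Proof.} Let $m<\infty$ and $\zeta\in\{0,\xi\}$. Put $s_\zeta=t_0-\theta_0\zeta$ and $H(s)=Ee^{isU+i\zeta(e+V)}$. Since $Ee^2\le2K^2$, we have $E\cos(\zeta e)\ge3/4$. Thus $|H(s)|\ge3/4-O(\sqrt\epsilon)\ge1/2$ for $s$ in a bounded set. For a smooth random function $G$ on an interval of length $l$, we will use
\begin{equation}\label{sob}
E\sup|G|\le\sup E|G|+l\sup E|G'| .
\end{equation}

As $EW^2\lesssim1$, (\ref{sob}) shows that the empirical transform in Step 4 is uniformly within $O_P(n^{-1/2})$ of (\ref{fact}). On the search interval, (\ref{fact}) vanishes at $s_\zeta$ and has modulus $\gtrsim|s-s_\zeta|^m$. Therefore $\tilde s_\zeta-s_\zeta=O_P(n^{-1/(2m)})$. This is $o_P(1/T)$ because $\epsilon\to0$. With probability tending to one, the interval in Step 5 contains $s_\zeta$ and lies within $2/T$ of it.

Let $s=s_\zeta+\Delta$ with $|\Delta|\le2/T$. The mean of the statistic in Step 5 is
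$$\Psi(s)=E\{e^{isU+i\zeta(e+V)}G_\Delta(U)\},\qquad G_\Delta(u)=E\{Q(u+\eta)e^{i(t_0+\Delta)\eta}\}.$$
The derivative $Q^{(m)}$ vanishes on $[-T,T]$ and is $O(1/T)$ elsewhere. Taylor's formula and C1 give, for some $c>0$,
$$G_\Delta(u)=\sum_{j<m}\frac{Q^{(j)}(u)}{j!\,i^j}\Phi^{(j)}(t_0+\Delta)+O\{T^{-1}1(|u|>T/2)+e^{-cT}\}.$$
For $j<m$ we have $|\Phi^{(j)}(t_0+\Delta)|\lesssim|\Delta|^{m-j}$ and $|Q^{(j)}(u)|\lesssim(|u|\wedge T)^{m-1-j}$. So each term with $j\le m-2$ is $O\{|\Delta|(|u|\wedge1)\}$. In the last term, $Q^{(m-1)}/(m-1)!$ is bounded and equals one on $[-T,T]$. Also $P(|U|>T/2)\lesssim\pi_n$, by (\ref{pilot}) and (\ref{pi}). Consequently
$$\Psi(s)=i^{1-m}\Phi^{(m)}(t_0)H(s)\Delta+O\{|\Delta|(\sqrt\epsilon+T^{-1})\}+O(\pi_n/T+e^{-cT}).$$
Here $\Phi^{(m)}(t_0)\ne0$, $\pi_n/T=T^{2m-1}/n$ and $e^{-cT}=o(n^{-1/2})$.

Next, $EQ^2(W)\lesssim1+\pi_nT^{2m-2}$. This is clear for $m=1$. For $m\ge2$ it follows from
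$$(|U|\wedge T)^{2m-2}\le\min\{T^{2m-2}(U^2\wedge1),\,T^{2m-4}U^2\}.$$
Since $|WQ(W)|\le2T|Q(W)|$, (\ref{sob}) shows that the statistic in Step 5 differs from $\Psi$ by $O_P(n^{-1/2}+T^{2m-1}/n)$, uniformly in $|\Delta|\le2/T$. Comparing its modulus at $\hat s_\zeta$ and at $s_\zeta$ bounds $\hat s_\zeta-s_\zeta$ by the same quantity. The claim follows from $\theta_0=(s_0-s_\xi)/\xi$.

Now let $m=\infty$, and put $\Xi=[W]_A([S]_A-\theta_0[W]_A)$. Given $U,V$ with $|U|,|V|\le A/2$, we have $\Xi=(\eta+U)(e+V-\theta_0U)$ except with probability $O(n^{-4})$. The conditional mean is then $U(V-\theta_0U)+O(1/n)$, and the conditional second moment is $O\{1+A^2(U^2+V^2)\}$. The remaining values of $(U,V)$ have probability $O(\epsilon/A^2)$, and $|\Xi|\lesssim A^2$ always. Hence $|E\Xi|\lesssim\epsilon$ and $E\Xi^2\lesssim1+A^2\epsilon$, which give $\Pn\Xi=O_P(n^{-1/2}+\epsilon)$. The same argument gives $\Pn[W]_A^2\to\Var(\eta)$ in probability. \done

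{\bf Lemma A.3}\ \ {\it Let $\gamma$ be the standard normal density. There are polynomials $c_j$, $|j|\le D$, and an absolute constant $C_1$ such that, for $|x|\le1/D$ and large $n$,
$$\sum_jc_j(x)=0,\quad|c_j(x)|\le C_1D,\quad\int\Big|\gamma'(y-x)-\sum_jc_j(x)\gamma(y-j/D)\Big|dy\le n^{-3}.$$}

{\bf Proof.} Let $l_j$ be the Lagrange polynomials for the nodes $-D,\ldots,D$, and set $c_j(x)=-Dl_j'(Dx)$. These sum to zero because $\sum_jl_j=1$. The denominator of $l_j$ has modulus $(D+j)!(D-j)!\ge D!^2$. For complex $|z|\le2$, pairing the nodes $\pm i$ bounds the numerator by a constant times $D!^2\prod_{i\ge1}(1+4/i^2)$. So $l_j$ is uniformly bounded there, and Cauchy's inequality bounds $l_j'$ on $[-1,1]$.

For $|w|\le1$ put $G(x)=\int w(y)\gamma(y-x)dy$. The norms of the Hermite polynomials give $|G^{(2D+1)}|\le\{(2D+1)!\}^{1/2}$. Let $G_0$ be the polynomial of degree at most $2D$ that agrees with $G$ at the points $j/D$. By Rolle's theorem, $(G-G_0)'$ has $2D$ zeros in $[-1,1]$. On that interval, therefore,
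$$|(G-G_0)'|\le4^D\{(2D+1)!\}^{1/2}/(2D)!\le n^{-3}.$$
Take the supremum over $w$. \done

{\bf Lemma A.4}\ \ {\it Suppose that $F$ satisfies C1 and C4. For all large $n$ and $T$,
$$zF=F*(\mu'+\mu'')+R+O(n^{-3}),$$
where $\mu'$ is supported in an interval $|u|\lesssim\log n$ and $\int(1+u^2)d|\mu'|\lesssim\log^2n$. If $m<\infty$, there is a positive measure $\bar\mu$ on $[0,3T]$ with
$$\|\bar\mu\|\lesssim T,\qquad|\mu''|\le\bar\mu,\qquad|R|\lesssim T^{-m}F*\bar\mu .$$
If $m=\infty$, one may take $\mu''=R=\bar\mu=0$.}

{\bf Proof.} We have $z(F_1*F_2)=(zF_1)*F_2+F_1*(zF_2)$. So solutions for the summands in C4 can be added. A constant summand $b$ contributes $b\delta_0$.

(a) For the uniform law $F_1$ on $[0,b]$, direct calculation gives $zF_1=F_1*(1_{(0,\infty)}\mu_1)$, where
$$\mu_1=du-b\sum_{j\in\mathbb Z}\delta_{jb}=-\sum_{l\ne0}e^{-2\pi ilu/b}du .$$
The last identity holds in the sense of distributions. Its frequencies are zeros of the characteristic function of $F_1$.

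(b) Let $F_1$ have finite support in $\{0,b,2b,\ldots\}$ and charge zero. Let $x_l$ be the roots of its generating polynomial $G(x)$, repeated according to multiplicity. The measure $zF_1$ has generating polynomial
$$bxG'(x)=G(x)\,b\sum_l\frac{x}{x-x_l}.$$
Expand $x/(x-x_l)$ formally as $-\sum_{j\ge1}(x/x_l)^j$ if $|x_l|\ge1$, and as $\sum_{j\ge0}(x_l/x)^j$ otherwise. This gives $zF_1=F_1*(\mu_0+1_{(0,\infty)}\mu_1)$, where $\mu_0$ has exponentially decreasing tails and
$$\mu_1=-b\sum_{l:|x_l|=1}\ \sum_{j\in\mathbb Z}x_l^{-j}\delta_{jb}=-\sum_{l:|x_l|=1}\ \sum_{t:e^{itb}=x_l}e^{-itu}du .$$
The second equality is Poisson summation. Both measures are real, and the frequencies are again zeros of the characteristic function.

Let $F_c$ be the law of the sum of all summands of types (a) and (b). From now on $\mu_0,\mu_1$ denote the sums of their contributions. The measure $|\mu_1|$ has bounded mass on unit intervals, and it vanishes if $m=\infty$. Suppose $m<\infty$. Infinitely divisible characteristic functions have no zeros, so every frequency of $\mu_1$ is a zero of multiplicity at least $m$ for $F_c$. Hence
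\begin{equation}\label{ann}
(z^jF_c)*\mu_1=0,\qquad0\le j<m .
\end{equation}
Let $w(u)=1(u>0)\{1-\chi(u/T)\}$, which is smooth. Put $\mu''=(1_{(0,\infty)}-w)\mu_1$, $R_c=F_c*(w\mu_1)$ and $\bar\mu=1_{[0,3T]}|\mu_1|$. Then $zF_c=F_c*(\mu_0+\mu'')+R_c$. For a bounded test function $\varphi$ with compact support,
$$\int\varphi\,dR_c=\iint\varphi(y+u)w(u)F_c(dy)\mu_1(du).$$
Expand $w(u)$ about $y+u$ to order $m-1$. The terms $w^{(j)}(y+u)(-y)^j/j!$ integrate to zero by (\ref{ann}). The remainder is $O(T^{-m})$, and it vanishes unless $u\in[0,3T]$, because $F_c$ has compact support. Thus $|R_c|\lesssim T^{-m}F_c*\bar\mu$. Let $R$ be the convolution of $R_c$ with the law of the remaining summands.

(c) Split the infinitely divisible part into four independent terms: a constant of size $O(\log n)$, a normal variable, the sum of the jumps larger than $n^{-6}$ in modulus, and the compensated sum of the smaller jumps.

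The last term has variance $O(n^{-6})$ by C4, so its contribution to $zF$ is $O(n^{-3})$. The compound Poisson term has the exact solution $u1(|u|>n^{-6})\Pi(du)$, of norm $O(\log n)$. Its tails decrease exponentially, because an infinitely divisible law has a given exponential moment if and only if its L\'evy measure on $|u|>1$ does (Sato, 1999, Theorem 25.3). For the normal term use $z\gamma=-\gamma'$ and Lemma A.3 at $x=0$. After scaling, this gives a solution with bounded support, norm $O(\log^2n)$ and error $O(n^{-3})$.

Add these solutions to $\mu_0$, and restrict the sum to $|u|\le C\log n$ with $C$ large. The result is $\mu'$, and the discarded part is $O(n^{-3})$. \done

{\bf Lemma A.5}\ \ {\it Let $e$ be standard normal and $0<\vartheta\le1$. Let $\mu$ be a signed measure and $\lambda$ a positive measure, both supported in $|u|\le1/(\vartheta D)$. Put $\lambda^*=\lambda+\vartheta D^2|\mu|$. Suppose that $\|\lambda^*\|\le1$ and
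$$zF=F*\mu+r\cdot(F*\lambda)+O(n^{-3}),\qquad I=\int r^2d(F*\lambda)<\infty .$$
Then there are laws $\nu_0,\nu_\vartheta$ for $(U,V)$, under both of which $V\in D^{-1}\mathbb Z\cap[-D,D]$ and
$$P\{(U,V)\ne0\}+EV^2\le C\|\lambda^*\|,\qquad EU^2\le C\int u^2d\lambda^* ,$$
with the following property. If $P_\tau$ is the law of $(\eta+U,\tau\eta+e+V)$, where $(U,V)\sim\nu_\tau$ is independent of $(\eta,e)$, then
$$\|P_\vartheta^{\otimes n}-P_0^{\otimes n}\|\le C\vartheta\sqrt{nI}+o(1).$$
Here $C$ is an absolute constant.}

{\bf Proof.} For $0\le\tau\le\vartheta$ define a measure on $R^2$ by
$$\Lambda_\tau=\lambda\otimes\delta_0+\sum_{|j|\le D}\Big\{C_1D\vartheta|\mu|(du)+\mu(du)\int_0^\tau c_j(\tau'u)d\tau'\Big\}\otimes\delta_{j/D}.$$
By Lemma A.3, $\Lambda_\tau$ is positive. Its first marginal does not depend on $\tau$ and is at most $C\lambda^*$. Let $\nu_\tau$ be the law of the sum of the points of a Poisson process with intensity $\Lambda_\tau$. For a Poisson process with intensity $\Lambda$ and any function $b$,
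\begin{equation}\label{poi}
E\Big(\sum b\Big)^2=\int b^2d\Lambda+\Big(\int b\,d\Lambda\Big)^2\le(1+\|\Lambda\|)\int b^2d\Lambda .
\end{equation}
The moment bounds follow.

Let $K_\tau(dz,dy)=F(dz)\gamma(y-\tau z)dy$, so that $P_\tau=K_\tau*\nu_\tau$. These measures are continuously differentiable in $\tau$ in total variation norm. As $\|\Lambda_\tau\|$ is constant,
$$\dot P_\tau=(\dot K_\tau+K_\tau*\dot\Lambda_\tau)*\nu_\tau,\qquad\dot K_\tau=-zF(dz)\gamma'(y-\tau z)dy .$$
Lemma A.3 with $x=\tau u$ gives
\begin{align*}
K_\tau*\dot\Lambda_\tau&=\int\mu(du)F(dz-u)\sum_jc_j(\tau u)\gamma(y-\tau z+\tau u-j/D)\,dy\\
&=(F*\mu)(dz)\gamma'(y-\tau z)dy+O(n^{-3}\|\mu\|).
\end{align*}
Therefore $\dot P_\tau=\Sigma_\tau*\nu_\tau+O\{n^{-3}(1+\|\mu\|)\}$, where
$$\Sigma_\tau=-r(z)(F*\lambda)(dz)\gamma'(y-\tau z)dy .$$

Let ${\cal N}$ be the independent component of the Poisson process that has intensity $\lambda\otimes\delta_0$. Put $b(u)=-r(\eta+u)\gamma'(e-\tau u)/\gamma(e)$, and let $O_\tau=(\eta+U,\tau\eta+e+V)$. The Mecke formula (Last and Penrose, 2018, Theorem 4.1) states that $E\sum_{u\in{\cal N}}G(u,{\cal N})=\int EG(u,{\cal N}+\delta_u)\lambda(du)$. For bounded $\varphi$ it gives
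$$\int\varphi\,d(\Sigma_\tau*\nu_\tau)=\int E\big[b(u)\varphi\{O_\tau+(u,0)\}\big]\lambda(du)=E\Big\{\varphi(O_\tau)\sum_{u\in{\cal N}}b(u)\Big\}.$$
So $\Sigma_\tau*\nu_\tau$ has density $E\{\sum_{\cal N}b\,|\,O_\tau\}$ with respect to $P_\tau$. This density has mean zero because $\int\gamma'=0$. By (\ref{poi}), applied given $(\eta,e)$, its second moment is at most
$$2I\sup_{|x|\le1}\int\frac{\gamma'(y-x)^2}{\gamma(y)}dy\le CI .$$
It follows that the derivative of $P_\tau^{\otimes n}$ has norm at most $C\sqrt{nI}+O\{n^{-2}(1+\|\mu\|)\}$. Integrate over $\tau$ and use $\vartheta\|\mu\|\le1$.

Finally, reset $(U,V)$ to zero when the process has more than $D$ points. This event has probability at most $C^D/D!=o(1/n)$. The change gives $|V|\le D$ and preserves the other conclusions. \done

{\bf Lemma A.6}\ \ {\it Let $\sqrt n\le p\le n$ and $0\le\tau\le1$. Let $\nu_\tau$ be a law for $(U,V)$ with $V\in D^{-1}\mathbb Z\cap[-D,D]$,
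$$P\{(U,V)\ne0\}\lesssim p/(n\log^2n),\qquad EU^2+EV^2\to0 ,$$
and define $P_\tau$ as in Lemma A.5. There is a law $P_X$ on $\{0,1\}^p$, depending only on $n$ and $p$, and a prior on models (\ref{Y})--(\ref{Z}) with $X\sim P_X$, $\theta_0=\tau$ and $\beta_0=\beta_Z$, with two properties. Conditions C2 and C3 hold with prior probability tending to one, and the mixture law of the sample $(X_i,Z_i,Y_i)$ is within $o(1)$ of $(P_X\otimes P_\tau)^{\otimes n}$.}

{\bf Proof.} Let $L=\lceil2D\log_2n\rceil$ and $N=\lfloor p/L\rfloor$. Divide $NL$ of the coordinates into $N$ blocks of length $L$. To generate $X$, choose a block uniformly, fill it with a uniformly distributed nonzero binary vector, and set all other coordinates to zero.

Fix a prime $q\ge n^3$. Draw $q$ pairs independently from $\nu_\tau$, sort them by $v$ and then by $u$, and call the result $(u_l,v_l)$, $0\le l<q$. Independently draw $\varsigma$ uniformly from $\{0,\ldots,q-1\}^p$. The {\it label} of $X$ is $l=X\tr\varsigma\bmod q$. Put $\beta_0=\beta_Z=\varsigma/\|\varsigma\|$, ignoring the negligible event $\varsigma=0$, and define the links by
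$$\phi(X\tr\beta_Z)=u_l,\qquad g(X\tr\beta_0)=v_l-\tau u_l .$$
Then $(Z,Y)=(\eta+u_l,\tau\eta+e+v_l)$.

The integer $X\tr\varsigma$ lies in $[0,Lq)$. In each period of length $q$, both links have at most $2D^2+1$ monotone runs. Extended as step functions, they have $O(\log^4n)$ monotone pieces, so C3 holds for large $n$. For each fixed $X$ the label is uniform. Thus the prior mean of $E(\phi^2+g^2)$ is at most $3(EU^2+EV^2)\to0$, and Markov's inequality gives C2.

Suppose for a moment that the $n$ labels were independent, uniform, and independent of the design and the table. The shifts would then be a sample with replacement from the table, and their mixture law would be within $O(n^2/q)$ of $\nu_\tau^{\otimes n}$. It remains to compare the true labels with these ideal ones.

Fix the table. Call a label {\it active} if $(u_l,v_l)\ne0$, and let $\alpha$ be the fraction of active labels. By Chebyshev's inequality, $n\alpha\lesssim N$ with prior probability tending to one. The shifts depend only on which labels are active and on the values of those labels.

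A subspace of $(\mathbb Z/q\mathbb Z)^L$ of dimension $j$ contains at most $2^j$ binary vectors, since its members are determined by $j$ coordinates. Hence, except with probability $n^D2^{D-L}\to0$, any $D$ or fewer design points from the same block are linearly independent modulo $q$. Given such a design, the labels within a block are uniform and $D$-wise independent, and different blocks are independent.

Consider a block with $b$ design points. If $b<D$, the true and ideal laws coincide. Otherwise, for $j<D$, consider the event that $j$ specified points have specified active labels and all other points are inactive. Its probability lies between the Bonferroni sums of orders $D-j-1$ and $D-j$. Their terms involve at most $D$ labels, so the sums are the same under both laws. The two probabilities therefore differ by at most $q^{-j}\binom{b-j}{D-j}\alpha^{D-j}$. There are $\binom bj(\alpha q)^j$ such events. Under either law, $D$ or more points are active with probability at most $\binom bD\alpha^D$. So the two laws of the shifts in this block differ in norm by at most
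$$\sum_{j<D}\binom bD\binom Dj\alpha^D+2\binom bD\alpha^D\le2^{D+1}\binom bD\alpha^D .$$
Now $b$ is binomial, with $E\binom bD=\binom nDN^{-D}$. Summing over the blocks and averaging over the design gives at most
$$2N(2n\alpha/N)^D/D!\le2nC^D/D!\to0$$
for a constant $C$. \done

\begin{center}{\bf REFERENCES}\end{center}
\begin{description}\small
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. {\it Ann. Statist.} {\bf 49} 615--649.
\item Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. K. (1989). Learnability and the Vapnik--Chervonenkis dimension. {\it J. ACM} {\bf 36} 929--965.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. {\it Ann. Statist.} {\bf 45} 615--646.
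\item Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. {\it Ann. Statist.} {\bf 38} 100--145.
\item Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. {\it J. Amer. Statist. Assoc.} {\bf 92} 477--489.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. {\it Econom. J.} {\bf 21} C1--C68.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
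\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Last, G. and Penrose, M. (2018). {\it Lectures on the Poisson Process.} Cambridge University Press.
\item Li, T.-T., Yang, H., Wang, J.-L., Xue, L.-G. and Zhu, L.-X. (2011). Correction to ``Estimation for a partial-linear single-index model.'' {\it Ann. Statist.} {\bf 39} 3441--3443.
\item Liang, H., Liu, X., Li, R. and Tsai, C.-L. (2010). Estimation and testing for partially linear single-index models. {\it Ann. Statist.} {\bf 38} 3811--3836.
\item Lindner, A., Pan, L. and Sato, K. (2018). On quasi-infinitely divisible distributions. {\it Trans. Amer. Math. Soc.} {\bf 370} 8483--8520.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. {\it Proc. Mach. Learn. Res.} {\bf 80} 3375--3383.
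\item Mattner, L. (1993). Some incomplete but boundedly complete location families. {\it Ann. Statist.} {\bf 21} 2158--2162.
\item Meister, A. (2008). Deconvolution from Fourier-oscillating error densities under decay and smoothness restrictions. {\it Inverse Problems} {\bf 24} 015003.
\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. {\it Ann. Statist.} {\bf 18} 925--938.
\item Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. {\it Econometrica} {\bf 56} 931--954.
\item Sato, K. (1999). {\it L\'evy Processes and Infinitely Divisible Distributions.} Cambridge University Press.
\item Wang, J.-L., Xue, L., Zhu, L. and Chong, Y. S. (2010). Estimation for a partial-linear single-index model. {\it Ann. Statist.} {\bf 38} 246--274.
\item Xia, Y. and H\"ardle, W. (2006). Semi-parametric estimation of partially linear single-index models. {\it J. Multivariate Anal.} {\bf 97} 1162--1184.
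\item Yu, Y. and Ruppert, D. (2002). Penalized spline estimation for partially linear single-index models. {\it J. Amer. Statist. Assoc.} {\bf 97} 1042--1054.
\end{description}

\end{document}
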